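# MULTISURFACE SEPARATION OF 0–1 PATTERNS: EXPONENTIALLY MANY PLANES MAY FAIL TO SAVE A SINGLE PASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multisurface method separates two pattern sets in passes, each of which cuts off some patterns by planes. We ask how many passes can be saved by using more planes. For patterns in $\{0,1\}^n$, one pass with $2^n$ planes always suffices. Let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/1000$. For large $n$ and every $2\le k\le2^{\delta n}$, we obtain pattern sets that are separated in $k$ passes of at most $(2n)^7k^\varepsilon$ planes each, but need more than $2^{\delta n}$ planes in total if only $k-1$ passes are allowed. For $2\le L\le S$, a second example in dimension $O(\log S\log^2L)$ is separated by $L$ planes, yet needs $\Omega(L/(\log S\log L))$ passes when each pass may use $S$ planes. Both lower bounds concern exact separation and allow arbitrary real coefficients. The short separations use only planes that cut off subcubes. For sets separated by $L$ such planes, $O(1+L\log n/\log S)$ passes of $S$ planes always suffice.

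## 1. Introduction

Let $\mathcal A$ and $\mathcal B$ be disjoint finite sets in $R^n$. The multisurface method of Mangasarian [9] repeatedly chooses two parallel planes, classifies the patterns outside them, and continues with the rest. Mangasarian, Setiono and Wolberg [10, Algorithm 3.3] obtain each pair of planes in polynomial time. They solve $2n$ linear programs, keep one pair and discard the others.

An obvious way to speed this up is to keep all $2n$ pairs. One could also solve many more programs at once, for instance one for each facet of the unit ball of a finer polyhedral norm. This paper examines how much can be gained in this way.

A **pass** is a finite family of open halfspaces, each containing remaining patterns from at most one of $\mathcal A$ and $\mathcal B$. It removes all remaining patterns in these halfspaces. A **schedule** is a sequence of passes after which no pattern remains. Its **size** is the total number of halfspaces. Each iteration of the algorithm in [10] is a pass with at most two halfspaces.

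Our first example shows that $S$ planes per pass may improve on one plane per pass by little more than a factor $\log S$ (Theorems 3.4 and 4.1). Our second shows that a schedule with $k$ passes and nearly linear size may have to grow to size $2^{\Omega(n)}$ to lose one pass, even when $k$ is itself exponential in $n$ (Theorem 3.6). A variant with schedules of size polynomial in $k$ and $n$ is explicit (Theorem 3.7). Section 2 gives upper bounds that limit any improvement of such examples.

A schedule written out one halfspace at a time, with class labels, is known as a *linear decision list*. A maximal run of equal labels is called a *block*, and every block is a pass. Turán and Vatan [13] and Chattopadhyay, Mahajan, Mande and Saurabh [2] proved exponential lower bounds on the length of these lists. Their examples have no short list at all, so they do not address the saving of passes.

The closest earlier work is that of Podolskii and Prior [11]. They established hierarchies according to the number of label alternations, for linear lists with bounded or unbounded weights, for lists of rectangles, and for lists of equality tests. To our knowledge, no earlier trade-off forces more than $n$ blocks on a Boolean function that has a short list. We separate $k$ blocks from $k-1$ for every $k$ up to $2^{\Omega(n)}$, for linear lists and for lists of rectangles, and the lower bound $2^{\Omega(n)}$ does not weaken as $k$ grows. We do not treat equality tests.

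Trade-offs in which a size restriction forces a depth far beyond the unrestricted worst case are called *supercritical*. They are known for proofs and for monotone circuits [12, 4, 7].

Several ingredients come from earlier work. Our pattern sets are relatives of the odd-max-bit function [1]. Discarding a few rows for each plane goes back to [13]. Fixing coordinates until the others are well spread is due to Göös, Lovett, Meka, Watson and Zuckerman [6]. Garg, Göös, Kamath and Sokolov [5] combined these two ideas in their lifting theorems. Lemma 3.2 is a recursive form of that combination, in which further coordinates can be fixed on request. It lets us work directly with the bits of a pattern, and this keeps the short schedules nearly linear in size.

Logarithms are to base 2, and $[D]=\{1,\dots,D\}$. A *literal* is a condition $x_i=0$ or $x_i=1$. A *subcube* is the set of points of $\{0,1\}^n$ satisfying some literals. It is cut from the cube by a halfspace with coefficients in $\{0,\pm1\}$, namely the one requiring that fewer than one of the literals fail. An example in dimension less than $n$ extends to dimension $n$ by adding coordinates on which the class does not depend.

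## 2. Pattern sets separable in few passes

For unrestricted real patterns, lower bounds on passes are trivial. The points $1,\dots,2k$ on a line, labeled alternately, need $k$ passes. Data with a small range behave differently. Those of [10], for example, have entries in $\{1,\dots,10\}$.

**LEMMA 2.1.** *If size is unrestricted, pattern sets in $\{1,\dots,q\}^n$ have a schedule with at most $nq^2$ passes. Pattern sets in $\{0,1\}^n$ have a schedule with one pass.*

*Proof.* Each remaining pattern of largest Euclidean norm can be cut off alone, and the squared norm takes at most $nq^2$ values. In $\{0,1\}^n$, every point is a subcube. ∎

Schedules of subcubes can also be shortened at a moderate cost.

**THEOREM 2.2.** *Suppose that sets in $\{0,1\}^n$ have a schedule of $L$ subcubes, each with at most $w$ literals. For every integer $g\ge1$, they have a schedule with $\lceil L/g\rceil$ passes of at most $(w+1)^g$ subcubes each.*

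*Proof.* List the subcubes in order and divide them into groups of at most $g$ consecutive ones. Each subcube is a cell of a partition of the cube into at most $w+1$ subcubes, the other cells being determined by the first literal that fails. Take the common refinement of the partitions belonging to one group.

Consider a cell contained in some subcube of the group. All remaining patterns in that cell are first covered by the same subcube, so they have the same class. These cells therefore form a pass, and it removes exactly what the group removes. ∎

In particular, $O(1+L\log n/\log S)$ passes of $S\ge2$ subcubes each suffice. For exponentially long schedules the saving is larger. The proof uses the branching argument of Clegg, Edmonds and Impagliazzo [3].

**THEOREM 2.3.** *For all $\gamma,\delta>0$ there is $\eta>0$ such that the following holds for large $n$. If sets in $\{0,1\}^n$ have a schedule of at most $L$ subcubes, where $L\ge2^{\gamma n}$, then they have a schedule with at most $2^{-\eta n}L$ passes of at most $2^{\delta n}$ subcubes each.*

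*Proof.* Choose $\beta,\sigma>0$ so small that, with $g=\lfloor\sigma n\rfloor$ and $n$ large,

$$\sum_{i<\beta n}\binom ni2^i\le2^{\gamma n/2},\qquad \sum_{i\le g}\binom ni\le2^{\delta n}.$$

We build a tree that branches on coordinates. At a node, call a listed subcube *wide* if it is consistent with the assigned coordinates and has at least $\beta n$ literals on unassigned ones. If wide subcubes exist, some unassigned literal occurs in at least a fraction $\beta/2$ of them. Branch on that literal. Stop when no wide subcube remains, or when the path has falsified $g$ of the chosen literals.

A leaf is determined by the depths at which its path falsifies a literal. Thus there are at most $2^{\delta n}$ leaves.

At each leaf, intersect the listed subcubes with the cell of the leaf, and delete empty and repeated intersections. The resulting list has length at most

$$L(1-\beta/2)^g+2^{\gamma n/2},$$

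which is at most $2^{-\eta n}L$ for a suitable $\eta>0$. The cells are disjoint, so the $i$th members of all these lists can be used together as pass $i$. ∎

## 3. Pattern sets that require many passes

Let $\Sigma$ be the set of binary words of length $\log q$, where $q$ is a power of 2. A pattern will be an $m\times D$ array $x$ over $\Sigma$, so it has $mD\log q$ bits. Its rows are $x_1,\dots,x_m\in\Sigma^D$ and its columns are $x^1,\dots,x^D\in\Sigma^m$. Given a labeling $\chi:\Sigma^m\to\{0,\dots,k-1\}$, define

$$h(x)=\max_{j\in[D]}\chi(x^j),\qquad \mathcal A=\{x\mid h(x)\text{ even}\},\qquad \mathcal B=\{x\mid h(x)\text{ odd}\}.\tag{3.1}$$

These sets have a **standard schedule** with $k$ passes. For $t=k-1,\dots,1$, use the subcubes $\{x\mid x^j=v\}$ with $j\in[D]$ and $\chi(v)=t$. Then use the whole cube. Each pass removes the patterns with one value of $h$.

Our lower bounds apply to schedules built from any **row-additive tests**

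$$\{x\mid \alpha_1(x_1)+\dots+\alpha_m(x_m)>0\},\tag{3.2}$$

where the $\alpha_p$ are arbitrary real functions. Every open halfspace has this form. We shall show that, apart from a few exceptional rows, a test containing a pattern with $h=t<k-1$ also contains one with $h=t+1$.

We begin with a single row. Fix $G\subseteq\Sigma^D$, a function $\alpha:\Sigma^D\to R$, and $\lambda>1$.

**DEFINITION 3.1.** *Let $J\subseteq[D]$ and $\theta>0$. A row $a\in G$ is $(J,\theta)$-mobile for $(G,\alpha)$ if there are $J\subseteq J'\subseteq[D]$ and $Y\subseteq G$ such that, with $\theta'=\theta\lambda^{|J'|-|J|}$:*

*(a) $\theta'\le1$ and $|Y|\ge\frac{19}{20}\theta'q^{D-|J'|}$.*

*(b) Every $b\in Y$ agrees with $a$ on $J'$ and satisfies $\alpha(b)\ge\alpha(a)$.*

*(c) For $I\subseteq[D]\setminus J'$, any prescribed values on $I$ are taken by at most a fraction $\frac{20}{19}(\lambda/q)^{|I|}$ of $Y$.*

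*(d) For each $j\notin J'$, the row $a$ is $(J'\cup\{j\},\theta'/(20D))$-mobile.*

*We call $(J',\theta',Y)$ a witness.*

COMMENT. The definition is by downward recursion on $|J|$, and (d) is vacuous when $J'=[D]$. The set $Y$ consists of replacements for $a$ that do not lower $\alpha$. They are frozen on $J'$ and well spread elsewhere. Condition (d) allows us to freeze any further coordinate at its value in $a$.

A *$J$-fiber* is the set of the $q^{D-|J|}$ rows having given values on $J$.

**LEMMA 3.2.** *In every $J$-fiber, fewer than $\theta q^{D-|J|}$ rows of $G$ fail to be $(J,\theta)$-mobile.*

*Proof.* We use downward induction on $|J|$. Let $X$ be the set of failing rows in the fiber, and suppose that $|X|\ge\theta q^{D-|J|}$. Among all $J'\supseteq J$ and all $J'$-fibers $F$, maximize

$$|X\cap F|\,(q/\lambda)^{|J'|}.$$

Put $Z=X\cap F$. Comparison with the original fiber gives $|Z|\ge\theta'q^{D-|J'|}$, and hence $\theta'\le1$. By maximality, prescribed values on a set $I$ disjoint from $J'$ are taken by at most a fraction $(\lambda/q)^{|I|}$ of $Z$.

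Fix $j\notin J'$ and apply the induction hypothesis to the $q$ fibers of $J'\cup\{j\}$ inside $F$. The number of rows of $Z$ that are not $(J'\cup\{j\},\theta'/(20D))$-mobile is less than

$$\frac{\theta'q^{D-|J'|}}{20D}\le\frac{|Z|}{20D}.$$

Delete these rows for every $j\notin J'$, and call the remainder $Y$. Then $|Y|\ge\frac{19}{20}|Z|$. A row that minimizes $\alpha$ on $Y$ satisfies (a)–(d) with witness $(J',\theta',Y)$. But it belongs to $X$, a contradiction. ∎

**LEMMA 3.3.** *Suppose that $h$, $\lambda$ and $\theta$ have the following properties.*

*(i) If each $G_p\subseteq\Sigma^D$ has at least $\frac23q^D$ elements, then $G_1\times\dots\times G_m$ contains a pattern with $h=0$.*

*(ii) For arbitrary $G_p$ and $\alpha_p$, if $h(x)<k-1$ and each $x_p$ is $(\emptyset,\theta)$-mobile for $(G_p,\alpha_p)$, then some $y\in G_1\times\dots\times G_m$ has $h(y)=h(x)+1$ and $\alpha_p(y_p)\ge\alpha_p(x_p)$ for all $p$.*

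*Then every schedule of at most $1/(3\theta)$ row-additive tests for (3.1) has at least $k$ passes.*

*Proof.* Let the schedule have $r$ passes. Put $G_p^0=\Sigma^D$. Let $G_p^i$ consist of the rows of $G_p^{i-1}$ that are $(\emptyset,\theta)$-mobile for $(G_p^{i-1},\alpha_p)$ for every test (3.2) of pass $i$. By Lemma 3.2, each test causes the loss of fewer than $\theta q^D$ rows. Hence $|G_p^r|\ge\frac23q^D$.

By (i), some pattern in $\prod_pG_p^r$ has $h=0$. It belongs to $\prod_pG_p^i$ for every $i\le r$.

Now let $x$ be a pattern with $h(x)<k-1$ that is removed in pass $i$ and belongs to $\prod_pG_p^i$. Apply (ii) to a test of that pass containing $x$. We obtain $y\in\prod_pG_p^{i-1}$ in the same test, with $h(y)=h(x)+1$. Since $x$ and $y$ have opposite classes, $y$ was removed in a pass $i'<i$. Moreover $y\in\prod_pG_p^{i'}$.

We can therefore repeat the step until $h=k-1$. This produces $k$ patterns removed in $k$ different passes. ∎

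Our first example has $q=2$, and each positive label is carried by a single word. We use words $c_1,\dots,c_{k-1}\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. They can be chosen greedily when $k\le e^{m/8}$, because a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Put $\chi(c_t)=t$, and $\chi=0$ on all other words.

**THEOREM 3.4.** *Let $k\ge2$, $s$, $m$ and $D$ be positive integers with*

$$D>16ms,\qquad m\ge22\log(20kD).\tag{3.3}$$

*For the labeling just described, the sets (3.1) in $\{0,1\}^{mD}$ have a schedule with $k$ passes of at most $D$ subcubes each. Every schedule of at most $2^s/3$ halfspaces for them has at least $k$ passes.*

*Proof.* The words exist by (3.3), and the standard schedule gives the first assertion. We verify the hypotheses of Lemma 3.3 with $\lambda=2^{1/8}$ and $\theta=2^{-s}$.

For (i), choose the rows independently and uniformly from the $G_p$. An entry takes a specified value with probability at most $3/4$. Hence some column is a codeword with probability at most $Dk(3/4)^m<1$.

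For (ii), let $h(x)=t$ and take a witness $(J_p,\theta_p,Y_p)$ for each row. Call the entry $(p,j)$ *frozen* if $j\in J_p$. To *request* an unfrozen entry $(p,j)$ is to apply Definition 3.1(d) and replace the witness of row $p$ by the new witness. This freezes $(p,j)$ and possibly other entries. Frozen entries remain frozen.

Call column $j$ *unsafe* if it has fewer than $m/4$ unfrozen entries and some codeword $c\ne x^j$ agrees with $x^j$ on all the frozen ones. By the distance condition, $c$ is then the only codeword agreeing with $x^j$ there. Request an entry at which $c$ and $x^j$ differ. Afterwards no codeword agrees with the frozen entries of this column, so it never becomes unsafe again. Repeat until no column is unsafe.

Let $R_p$ be the number of requests made in row $p$, and let $F_p$ be the number of its other frozen entries. Then

$$\theta_p=2^{-s}\,2^{F_p/8}\,(20D)^{-R_p}\le1.$$

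With $F=\sum_pF_p$ and $R=\sum_pR_p$, this gives

$$F\le8ms+8R\log(20D).\tag{3.4}$$

Each column receives at most one request, and at that moment more than $3m/4$ of its entries are already frozen. Thus $R\le4F/(3m)$. By (3.3), the last term of (3.4) is at most $\frac{32}{66}F\le F/2$. Therefore $F\le16ms<D$.

Every column with a frozen entry contains an entry counted by $F$. Consequently some column $j$ has no frozen entry.

For a uniform member of $Y_p$, Definition 3.1(c) shows that its $j$th bit takes each value with probability less than $0.575$, and hence greater than $0.425$. Two unfrozen bits take specified values with probability less than $0.315$.

Choose the rows $y_p$ independently and uniformly from the $Y_p$, conditioned on $y^j=c_{t+1}$. Each unfrozen entry outside column $j$ then takes a specified value with probability less than $0.315/0.425<3/4$. Consider a column $j'\ne j$.

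- If it has at least $m/4$ unfrozen entries, it is a codeword with probability at most $k(3/4)^{m/4}\le k2^{-m/10}\le1/D$.
- Otherwise, since it is not unsafe, it can be a codeword only by being equal to $x^{j'}$. Its label is therefore at most $t$.

With positive probability all $D-1$ of these columns have label at most $t$, and then $h(y)=t+1$. Definition 3.1(b) gives $\alpha_p(y_p)\ge\alpha_p(x_p)$. ∎

In Theorem 3.4 the dimension is at least of order $s\log^2k$. To make both $k$ and the size bound exponential in the dimension, we use a bounded number of rows and a large alphabet. A *box* is a product $V_1\times\dots\times V_m\subseteq\Sigma^m$. A *line* is obtained by fixing all but one of the $m$ symbols.

**LEMMA 3.5.** *Let $\lambda\ge4$, let $d\ge1$ be an integer, and put $D=3md$. Suppose that:*

*(H) every box with at least $q^m/\lambda$ elements contains each of the labels $1,\dots,k-1$;*

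*(S) every line has at most $q/(3D^2\lambda^2)$ elements with a nonzero label.*

*Then every schedule of at most $\lambda^d/3$ row-additive tests for (3.1) has at least $k$ passes.*

*Proof.* We apply Lemma 3.3 with $\theta=\lambda^{-d}$. For (i), fix rows in $G_2,\dots,G_m$. By (S), at most a fraction $1/(3D\lambda^2)<2/3$ of all first rows give some column a nonzero label. Some row of $G_1$ therefore gives $h=0$.

For (ii), let $h(x)=t$ and take witnesses $(J_p,\theta_p,Y_p)$. Since $\theta_p\le1$, we have $|J_p|\le d$. For $j\notin J_p$, let $V_{pj}$ be the set of symbols that occur in position $j$ in at least a fraction $1/(2Dq)$ of $Y_p$. At least half of the members of $Y_p$ use only such symbols outside $J_p$. By Definition 3.1(a),

$$\prod_{j\notin J_p}\frac{|V_{pj}|}{q}\ge\frac{19}{40}\theta\ge\lambda^{-2d}.$$

Multiply these inequalities over $p$. All factors are at most 1, and at least $2md$ columns lie outside $\bigcup_pJ_p$. One such column $j$ must therefore satisfy $\prod_p|V_{pj}|\ge q^m/\lambda$. By (H), some $v\in\prod_pV_{pj}$ has label $t+1$.

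Choose the rows $y_p$ independently and uniformly from the $Y_p$, conditioned on $y^j=v$. Let $j'\ne j$. If $j'$ belongs to every $J_p$, then $y^{j'}=x^{j'}$. Otherwise choose $p$ with $j'\notin J_p$. The entry $(p,j')$ takes a specified value with probability at most

$$\frac{20}{19}\Big(\frac\lambda q\Big)^2\,2Dq\le\frac{3D\lambda^2}{q}.$$

Conditioning on the other rows and using (S), we find that $\chi(y^{j'})\ne0$ with probability at most $1/D$. Hence $h(y)=t+1$ with positive probability. Definition 3.1(b) completes the verification. ∎

**THEOREM 3.6.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/1000$. For all sufficiently large $n$ and every integer $2\le k\le2^{\delta n}$, there is a partition of $\{0,1\}^n$ into sets $\mathcal A,\mathcal B$ with the following properties. They have a schedule with $k$ passes of at most $(2n)^7k^\varepsilon$ subcubes each. Every schedule of at most $2^{\delta n}$ halfspaces for them has at least $k$ passes.*

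*Proof.* Put $m=2+\lceil2/\varepsilon\rceil$. Then $m\le5/\varepsilon$, so $\delta\le1/(40m^2)$. Let $\lambda$ be the least power of 2 that is at least $\max\{n,k^{\varepsilon/10}\}$, and put

$$q=\lambda^5,\qquad d=\Big\lfloor\frac{n}{15m^2\log\lambda}\Big\rfloor,\qquad D=3md.$$

Then $k\le q^{m-2}$, and a pattern has $5mD\log\lambda\le n$ bits. Since $\log\lambda\le1+\log n+\delta n/10$, we have $d\ge1$ for large $n$. Hence $d\ge n/(30m^2\log\lambda)$, and for large $n$,

$$\lambda^d/3\ge2^{\delta n},\qquad 12mD\le n\le\lambda.\tag{3.5}$$

Label the elements of $\Sigma^m$ independently. Give each of the labels $1,\dots,k-1$ probability $\rho=2m\lambda q^{1-m}$, and give the label 0 otherwise. This is possible because $k\rho\le2m\lambda/q\le1$.

There are at most $2^{mq}$ boxes. A box as in (H) misses a given label with probability at most $\exp(-\rho q^m/\lambda)=e^{-2mq}$. Thus (H) fails with probability at most $q^m2^{mq}e^{-2mq}$.

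We next use the Chernoff bound $\Pr[X\ge r]\le2^{-r}$, valid for a binomial variable $X$ when $r\ge6\,\mathrm EX$.

- A line has at most $2m\lambda$ nonzero labels in expectation. Some line has at least $12m\lambda$ of them with probability at most $mq^{m-1}2^{-12m\lambda}$.
- A positive label occurs $2m\lambda q$ times in expectation. Some positive label occurs at least $12m\lambda q$ times with probability at most $q^m2^{-12m\lambda q}$.

All three failure probabilities tend to zero, so some labeling avoids all three events. It satisfies (S), because (3.5) gives $36mD^2\le\lambda^2$ and hence $12m\lambda\le q/(3D^2\lambda^2)$.

Lemma 3.5 and (3.5) give the lower bound. Each pass of the standard schedule has at most $12mD\lambda q\le\lambda^7\le(2n)^7k^\varepsilon$ subcubes. ∎

COMMENT. The bound $2^{\delta n}$ is optimal up to the value of $\delta$, by Lemma 2.1. For schedules of subcubes, $k^\varepsilon$ cannot be replaced by $k^{o(1)}$ with $\delta$ fixed. Indeed, take $k=\lceil2^{\delta n/3}\rceil$. Theorem 2.3, with parameters $\delta/3$ and $\delta/2$, would turn a schedule of size $k^{1+o(1)}$ into one with fewer than $k$ passes and size below $2^{\delta n}$.

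The random labeling can be replaced by an explicit one at a polynomial cost in size. The following proof uses the leftover hash argument of Impagliazzo, Levin and Luby [8].

**THEOREM 3.7.** *For large $n$ and every integer $2\le k\le2^{n/300}$, there is an explicit labeling with $m=2$ and at most $n$ pattern bits whose standard schedule has size at most $(2\max\{n,k\})^{25}$. Every schedule of at most $2^{n/300}$ row-additive tests for the resulting sets has at least $k$ passes.*

*Proof.* Let $\lambda$ be the least power of 2 that is at least $\max\{n,k\}$. Put $q=\lambda^{12}$, $d=\lfloor n/(144\log\lambda)\rfloor$ and $D=6d$. A pattern has $144d\log\lambda\le n$ bits. For large $n$ we have $d\ge1$, and so $\lambda^d/3\ge2^{n/288}/3\ge2^{n/300}$.

Identify $\Sigma$ with the field of $q$ elements by a basis over the two-element field. Let $T(v)$ be the integer represented by the first $5\log\lambda$ bits of $v$. Define $\chi(u,v)=T(uv)$ if this is less than $k$, and $\chi(u,v)=0$ otherwise. The standard schedule has size at most $Dq^2+1\le\lambda^{25}$.

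A line whose fixed symbol is zero has no nonzero label. Any other line has at most $kq/\lambda^5\le q/(3D^2\lambda^2)$ of them. This proves (S).

For (H), let $|V_1||V_2|\ge q^2/\lambda$. Let $\pi_u$ be the distribution of $T(uv)$ for uniform $v\in V_2$. For distinct $v,v'$ and uniform $u\in\Sigma$, the values $T(uv)$ and $T(uv')$ coincide with probability $\lambda^{-5}$. Consequently

$$\mathrm E_u\sum_{z=0}^{\lambda^5-1}\big(\pi_u(z)-\lambda^{-5}\big)^2\le\frac1{|V_2|}.$$

If $\pi_u$ misses a value, the sum is at least $\lambda^{-10}$. The number of such $u$ is therefore at most $q\lambda^{10}/|V_2|\le|V_1|/\lambda$. For some $u\in V_1$, then, no value is missed. This proves (H), and Lemma 3.5 applies. ∎

## 4. An application to the multisurface method

Consider any variant of the algorithm in [10] that uses at most $S$ planes per iteration and continues until it has separated the sets exactly. It may use any norm, any auxiliary programs and any degeneracy procedure. Its iterations form a schedule, so the following bound applies to it.

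**THEOREM 4.1.** *There is an absolute constant $C$ with the following property. Let $2\le L\le S$ be integers and let $n\ge C\log S\log^2L$. Some partition of $\{0,1\}^n$ has a schedule of at most $L$ subcubes, while every schedule for it with at most $S$ halfspaces per pass has at least*

$$\frac{L}{C\log S\log L}\tag{4.1}$$

*passes.*

*Proof.* If (4.1) is at most 1, partition the cube by its first coordinate. We may thus assume $\log S\le L$. Put

$$s=\lceil\log(3S^2)\rceil,\quad z=\log(Ls),\quad m=\lceil500z\rceil,\quad D=17ms,\quad k=\lfloor L/D\rfloor.$$

Then $s=O(\log S)$ and $m=O(\log L)$. For large enough $C$, we have $mD\le n$ and $2D\le C\log S\log L$. If $k\le1$, then (4.1) is again at most 1, so assume $k\ge2$.

Condition (3.3) holds, since $z\ge1$, $m\le501z$ and

$$22\log(20kD)\le22\big(\log(340m)+z\big)\le22(18+2z)\le m.$$

The sets of Theorem 3.4 have a schedule of size at most $kD\le L$. A schedule with fewer than $k$ passes, each of at most $S$ halfspaces, would have size at most $S^2\le2^s/3$. That theorem rules it out. Hence at least $k\ge L/(2D)$ passes are needed. ∎

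For example, fix an integer $a\ge2$ and take $L=S=n^a$. The resulting sets can be separated by at most $n^a$ planes used one at a time. A variant that keeps all $2n$ pairs of planes still needs $\Omega(n^a/\log^2n)$ iterations. With $S=\lfloor2^{n/\log^3n}\rfloor$ instead, we obtain sets that need more than $n^{a-1}$ iterations for large $n$, even with this many planes in each.

The results also apply to decision lists. The standard schedule is a list with $k$ blocks, and every block of any list is a pass. Theorem 3.6 with $\varepsilon=1$ therefore gives the following hierarchy.

**COROLLARY 4.2.** *For large $n$ and every integer $2\le k\le2^{n/1000}$, some Boolean function of $n$ variables has a linear decision list with $k$ blocks, coefficients in $\{0,\pm1\}$ and length at most $(2n)^7k^2$. Every linear decision list for it with fewer blocks has length greater than $2^{n/1000}$, whatever its coefficients.*

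A rectangle $X\times Y$ is the row-additive test $1_X(x_1)+1_Y(x_2)-1>0$, and every subcube is a rectangle. Hence Theorem 3.7 gives the corresponding hierarchy for lists of rectangles, with the constants stated there.

## 5. Conclusions

On 0–1 patterns, the multisurface method can need exponentially many passes even when it is allowed far more planes than a known separation uses. In the range of Theorem 4.1, allowing $S$ planes per pass may reduce a separation by $L$ planes to no fewer than $\Omega(L/(\log S\log L))$ passes. For separations by subcubes, Theorem 2.2 matches this up to a factor $O(\log L\log n)$ and an additive constant.

These results concern exact separation, and they do not assert that the algorithm of [10] finds the short schedules. It remains open whether Theorem 3.6 holds with only $n^{O(1)}$ planes in each pass. By Theorem 2.3, such an example would have to use halfspaces other than subcubes.

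## REFERENCES

[1] R. Beigel, *Perceptrons, PP, and the polynomial hierarchy*, Computational Complexity, 4 (1994), pp. 339–349.

[2] A. Chattopadhyay, M. Mahajan, N. Mande and N. Saurabh, *Lower bounds for linear decision lists*, arXiv:1901.05911 (2019).

[3] M. Clegg, J. Edmonds and R. Impagliazzo, *Using the Groebner basis algorithm to find proofs of unsatisfiability*, Proc. STOC, 1996.

[4] S.F. de Rezende, N. Fleming, D.A. Janett, J. Nordström and S. Pang, *Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman*, Proc. STOC, 2025.

[5] A. Garg, M. Göös, P. Kamath and D. Sokolov, *Monotone circuit lower bounds from resolution*, Proc. STOC, 2018.

[6] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM Journal on Computing, 45 (2016), pp. 1835–1869.

[7] M. Göös, G. Maystre, K. Risse and D. Sokolov, *Supercritical tradeoffs for monotone circuits*, Proc. STOC, 2025.

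[8] R. Impagliazzo, L.A. Levin and M. Luby, *Pseudo-random generation from one-way functions*, Proc. STOC, 1989.

[9] O.L. Mangasarian, *Multisurface method of pattern separation*, IEEE Transactions on Information Theory, IT-14 (1968), pp. 801–807.

[10] O.L. Mangasarian, R. Setiono and W.H. Wolberg, *Pattern recognition via linear programming: theory and application to medical diagnosis*, in Large-Scale Numerical Optimization, SIAM, Philadelphia, 1990.

[11] V. Podolskii and M. Prior, *Alternation depth of threshold decision lists*, Proc. ICALP 2026, LIPIcs 374, Article 148; also ECCC TR25-143.

[12] A.A. Razborov, *A new kind of tradeoffs in propositional proof complexity*, Journal of the ACM, 63 (2016), Article 16.

[13] G. Turán and F. Vatan, *Linear decision lists and partitioning algorithms for the construction of neural networks*, in Foundations of Computational Mathematics, Springer, 1997, pp. 414–423.
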